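# An $O(1/\varepsilon)$ projection algorithm for pseudomonotone variational inequalities with a Lipschitz derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz variational inequalities, anchoring reduces the cost of reaching residual $\varepsilon$ from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ when the operator is monotone. We prove that the same acceleration is possible for a pseudomonotone operator on a real Hilbert space, provided that its derivative is bounded and Lipschitz continuous on a suitable ball around a solution. For a $\nu$-Hölder derivative the bound is $O(\varepsilon^{-2/(1+\nu)})$. The algorithm evaluates no derivatives and projects onto the feasible set once per iteration. The bounds do not depend on the dimension, and for $\nu=1$ the exponent is optimal among deterministic methods. The proof rests on a rigidity property: a smooth quasimonotone operator is almost monotone wherever its derivative is large. We also show that Lipschitz continuity of the operator alone does not permit deterministic acceleration beyond logarithmic factors.

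**Keywords.** Variational inequality; Pseudomonotone mapping; Subgradient extragradient method; Anchoring; Oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $Q:\mathcal H\to\mathcal H$. We study the problem

$$\text{find } x^*\in C \text{ such that } \langle Qx^*,y-x^*\rangle\ge0\quad\forall y\in C. \tag{VIP}$$

The accuracy of a point $d\in C$ is measured by

$$\operatorname{res}(d)=\operatorname{dist}\big(0,\;Qd+N_C(d)\big),$$

where $N_C$ is the normal cone. This quantity dominates the natural residual $\|d-P_C(d-Qd)\|$, and it equals $\|Qd\|$ when $C=\mathcal H$.

The extragradient method [2], the projection and contraction method [3] and the subgradient extragradient method [4] need very little monotonicity. Their basic estimate uses only $\langle Qy,y-x^*\rangle\ge0$ for $y\in C$, which holds for every pseudomonotone operator. For a Lipschitz operator, this estimate gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ iterations; see Dang and Lan [5].

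Tan and Li [1] treat operators that are pseudomonotone on all of $\mathcal H$. To improve the speed, they combine projection and contraction steps with an Armijo rule, inertia, two step sizes and a shrinkage toward the origin. They prove strong convergence and report numerical gains, but give no rate. This leaves the question behind their work:

*Can projection methods for pseudomonotone problems be accelerated, as they can for monotone ones?*

For monotone operators, shrinkage toward an anchor gives the optimal order $\varepsilon^{-1}$ [6, 7, 8]. This extends to negatively comonotone operators [8, 9, 10], and there is recent work on Hölder continuous monotone operators [11] and on acceleration by step sizes for biaffine problems [12]. These results need an inequality between the values of $Q$ at pairs of non-solutions, which pseudomonotonicity does not provide.

Under the Minty condition, the second-order method of Lin and Jordan [13] needs $O(\varepsilon^{-1})$ iterations for the gap function. Each iteration uses the Jacobian and solves a regularized linearized variational inequality. The ellipsoid method of [14] has a cost that grows with the dimension. To our knowledge, no dimension-free bound better than $O(\varepsilon^{-2})$ was available for methods that use only values of a smooth pseudomonotone operator.

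The contributions of this paper are as follows.

1. Let $Q$ be pseudomonotone on $\mathcal H$, with a solution $x^*$ at distance at most $R$ from the initial point. Suppose that $\|Q'\|\le L$ and that $Q'$ is $\nu$-Hölder with constant $M$ on the ball of radius $2R$ about $x^*$. For $\varepsilon\le LR$, Algorithm 3.1 reaches residual $\varepsilon$ in
$$O\Big(\frac{LR}{\varepsilon}+R^2\Big(\frac M\varepsilon\Big)^{2/(1+\nu)}\Big)$$
iterations. Each iteration uses two values of $Q$ and one projection onto $C$.
2. For $\nu=1$ the bound is $O((LR+MR^2)/\varepsilon)$. Its order in $\varepsilon$ is that of the deterministic lower bound for affine monotone problems.
3. The main tool is a quantitative rigidity lemma for quasimonotone operators (Lemma 3.1). As a result, the bounds also hold for quasimonotone operators that have a Minty solution.
4. Some regularity beyond Lipschitz continuity of $Q$ is necessary. Without it, deterministic methods need order $\varepsilon^{-2}$ evaluations, up to logarithms (Proposition 4.1).

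Several ingredients come from earlier work. Lemma 3.1 is a quantitative relative of the first-order criterion of Karamardian, Schaible and Crouzeix [15], in the spirit of Glaeser's inequality for nonnegative functions [16]. Our basic step is that of [4], anchored as in [7]. Increasing the regularization in stages is due to Allen-Zhu [19] and to Lan, Ouyang and Zhang [20]. Using higher smoothness to accelerate a first-order method, and restarting when the iterates move too far, are ideas from nonconvex minimization [17, 18].

Section 2 fixes the notation. Section 3 contains the algorithm and its analysis, Section 4 the lower bounds, and Section 5 the conclusions.

## 2. Preliminaries

We write $B(x,r)$ for the closed ball and $P_C$ for the metric projection. The operator $Q$ is called

- *pseudomonotone* on a set if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$ for all $x,y$ in the set;
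- *quasimonotone* on a set if $\langle Qx,y-x\rangle>0$ implies $\langle Qy,y-x\rangle\ge0$ for all $x,y$ in the set.

A point $x^*\in C$ is a *Minty solution* if $\langle Qy,y-x^*\rangle\ge0$ for all $y\in C$. If $Q$ is pseudomonotone, every solution of (VIP) is a Minty solution. Conversely, a Minty solution at which $Q$ is continuous solves (VIP), so that $x^*=P_C(x^*-\chi Qx^*)$ for every $\chi>0$.

The projection is nonexpansive, and

$$x-P_Cx\in N_C(P_Cx),\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2\quad(y\in C). \tag{2.1}$$

We also use the following consequence of Brouwer's theorem. If $K$ is the convex hull of finitely many points and $G:K\to\mathcal H$ is continuous, then some $\bar y\in K$ satisfies $\langle G\bar y,y-\bar y\rangle\ge0$ for all $y\in K$.

The next fact is standard.

**Lemma 2.1.** *Let $x,g\in\mathcal H$ and $\chi>0$. Then*
$$\|x-P_C(x-\chi g)\|\le2\|x-P_C(x-\tfrac\chi2 g)\|.$$

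*Proof.* Call the two difference vectors $p$ and $p'$. By (2.1) and the monotonicity of $N_C$, we have $\langle p-2p',p'-p\rangle\ge0$. The Cauchy–Schwarz inequality gives $(\|p\|-\|p'\|)(\|p\|-2\|p'\|)\le0$, and the claim follows. ∎

## 3. Main results

We work under the following conditions.

**(C1)** There is a Minty solution $x^*$ with $\|x_0-x^*\|\le R$.

**(C2)** On the open ball $\mathcal B$ with center $x^*$ and radius $2R$, the operator $Q$ is quasimonotone and Fréchet differentiable, and $\|Q'\|\le L$.

**(C3)** The tolerance satisfies $0<\varepsilon\le LR$. The number $\varrho>0$ satisfies $L\varrho^2\le\varepsilon R$ and
$$\|Q'(y)-Q'(z)\|\le\frac{\varepsilon}{\varrho}+\frac{\varepsilon}{\varrho^2}\|y-z\|\qquad(y,z\in\mathcal B).$$

Thus $\varrho$ is a length on which $Q$ is affine up to an error of order $\varepsilon$. If $Q$ is pseudomonotone on $\mathcal H$, as in [1], then every solution is a Minty solution and the quasimonotonicity in (C2) is automatic.

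The algorithm is organized in *cycles*. A cycle has a fixed base point $x$ and consists of *runs* with step sizes $\chi_0,\chi_0/2,\dots$. A run consists of *stages* with increasing anchoring weights. One execution of Step 3 is an *iteration*.

---

**Algorithm 3.1.** Restarted anchored subgradient extragradient method

**Initialization.** Choose $\varepsilon>0$, $\chi_0>0$ and $x_0\in\mathcal H$. Set $x=x_0$.

**Step 1 (new cycle).** Set $\chi=\chi_0$.

**Step 2 (new run).** Set $u=b=x$ and
$$r=\frac{\varepsilon\chi_0^2}{4\chi},\qquad \tau_0=2^{-9}\Big(\frac{\chi}{\chi_0}\Big)^2,\qquad I=\lceil\log_8(1/\tau_0)\rceil .$$
For $i=0,\dots,I$, perform stage $i$: put $\tau=\tau_i=4^i\tau_0$, execute Step 3 $\lceil7/\tau_i\rceil$ times, and then replace $b$ by $(b+3u)/4$. If all stages are completed, halve $\chi$ and start a new run.

**Step 3 (iteration).**

(a) Compute $z=(1-\tau)u+\tau b$ and $d=P_C(z-\chi Qu)$. If the test
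$$\chi\|Qu-Qd\|\le\tfrac12\|u-d\| \tag{3.1}$$
fails, halve $\chi$ and start a new run.

(b) Put $w=Qd-Qu+(z-d)/\chi$. If $\|w\|\le\varepsilon$, stop and return $d$.

(c) Compute $u^+=P_T(z-\chi Qd)$, where
$$T=\{y:\langle z-\chi Qu-d,\,y-d\rangle\le0\}.$$
If $\|u^+-x\|\ge r$, replace $x$ by $(x+u^+)/2$ and start a new cycle. Otherwise set $u=u^+$.

---

The projection onto $T$ is explicit. By (2.1), $w\in Qd+N_C(d)$, so the returned point satisfies $\operatorname{res}(d)\le\varepsilon$. Since $8^I<8/\tau_0$, every weight satisfies $\tau_i<4\tau_0^{1/3}\le\frac12$.

Throughout the analysis we assume

$$2^{-49}\le\varepsilon\chi_0/\varrho\le2^{-48}. \tag{3.2}$$

No attempt is made to optimize the absolute constants.

**Normalization.** Replace $Q$ by $y\mapsto Q(\varrho y)/\varepsilon$, divide all lengths by $\varrho$, and multiply the step sizes by $\varepsilon/\varrho$. The algorithm is invariant under this change. In the proofs we may therefore assume

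$$\varepsilon=\varrho=1,\qquad \max\{1,L\}\le R,\qquad \chi_0\le2^{-48},\qquad \|Q'(y)-Q'(z)\|\le1+\|y-z\|. \tag{3.3}$$

In particular, for $y,y+h\in\mathcal B$,

$$\|Q(y+h)-Qy-Q'(y)h\|\le\|h\|+\|h\|^2. \tag{3.4}$$

### 3.1. Rigidity of quasimonotone operators

Quasimonotonicity says something about $\langle Q(y+tv)-Qy,v\rangle$ only when $\langle Qy,v\rangle$ is at the point of changing sign. When $Q'$ is large, we can reach such a situation by perturbing $y$ and $v$ together, in either of two opposite directions. Averaging the two resulting inequalities removes the first-order effect of the perturbation.

**Lemma 3.1.** *Assume (C2) and (3.3). Suppose that $B(y,a/4)\subset\mathcal B$ and $a\le\|Q'\|\le5a$ on this ball. Let $v$ be a unit vector with $|\langle Qy,v\rangle|\le1$. If $t>0$, $0<\gamma\le\frac14$ and $t+1/a\le a\gamma^3$, then*
$$\langle Q(y+tv)-Qy,\,v\rangle\ge-200\gamma .$$

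*Proof.* Put $A=Q'(y)$ and choose a unit vector $e$ with $\|Ae\|\ge a/2$. Let $\iota=1$ if $\langle Qy,v\rangle>0$, and $\iota=-1$ otherwise. Set
$$\zeta=-\iota\frac{Ae}{\|Ae\|},\qquad\sigma=a\gamma^2 .$$
Then $t\le\gamma\sigma$ and $\sigma\le a/16$. For $s\in[-1,1]$ define
$$y_s=y+s\sigma e,\qquad v_s=v+s\zeta,\qquad y_s'=y_s+tv_s,$$
$$f(s)=\langle Qy_s,v_s\rangle,\qquad g(s)=\langle Qy_s'-Qy_s,v_s\rangle .$$
The points $y_s,y'_s$ lie in $B(y,a/4)$, and $\|v_s\|\le2$. We must show that $g(0)\ge-200\gamma$.

*Two parameter values.* If $f(s)>0$, quasimonotonicity gives $f(s)+g(s)\ge0$. By continuity, $f=0$ and $g\ge0$ at every boundary point of $\{f>0\}$ relative to $[-1,1]$. If $0$ is such a point, we are done.

Otherwise, let $s_+$ be the first such point in $(0,1]$, or $1$ if there is none. Define $s_-\in[-1,0)$ in the same way. Then $\iota f\ge0$ on $[s_-,s_+]$. Moreover, $g\ge-20at$ everywhere, because $Q$ is $5a$-Lipschitz on the ball. At each $s_\pm$, either $g\ge0$ or $s_\pm^2=1$. Hence

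$$\iota f(s_\pm)\ge0,\qquad g(s_\pm)\ge-20at\,s_\pm^2. \tag{3.5}$$

Let $S$ be the random variable with values $s_-,s_+$ and mean zero. Put $q=\mathbb ES^2$, so that $\mathbb E|S|\le\sqrt q$.

*The variance is small.* By (3.4), there is a number $c_1$, independent of $s$, such that
$$\iota f(s)\le1+c_1s-\tfrac12a\sigma s^2+2\sigma|s|+2\sigma^2s^2 .$$
Taking expectations and using (3.5), we obtain
$$\tfrac12a\sigma q\le1+2\sigma\sqrt q+2\sigma^2q .$$
Since $\sigma\le a/16$, we have
$$2\sigma^2q\le\frac{a\sigma q}8,\qquad 2\sigma\sqrt q\le\frac{a\sigma q}8+\frac{8\sigma}a\le\frac{a\sigma q}8+\frac12 .$$
Therefore

$$a\sigma q\le6,\qquad\sigma^2q\le6\gamma^2. \tag{3.6}$$

*Expansion of $g$.* Note that $y_s'=y_0'+s(\sigma e+t\zeta)$ and $\|\sigma e+t\zeta\|\le2\sigma$. Applying (3.4) at $y'_0$ and at $y$ gives
$$Qy_s'-Qy_s=Qy_0'-Qy+sh+E_s,$$
where $h=\sigma(Q'(y_0')-A)e+tQ'(y_0')\zeta$ and
$$\|h\|\le\sigma(1+t)+5at,\qquad\|E_s\|\le3\sigma|s|+5\sigma^2s^2 .$$
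Consequently, for a number $c_2$ independent of $s$,
$$g(s)\le g(0)+c_2s+\|h\|s^2+6\sigma|s|+10\sigma^2s^2 .$$
Taking expectations and using (3.5) again yields
$$-g(0)\le25atq+\sigma(1+t)q+6\sigma\sqrt q+10\sigma^2q .$$

We bound the four terms by (3.6). The first is at most $150t/\sigma\le150\gamma$. The second is at most $6(1+t)/a\le6(\gamma^{3/2}+\gamma^3)\le4\gamma$. Each of the last two is at most $15\gamma$. The sum is less than $200\gamma$. ∎

The operator need not be small on $C$, since it may have a large normal component. The following form of the lemma allows for this.

**Lemma 3.2.** *Suppose that the assumptions of Lemma 3.1 on the ball hold at every point of the segment $[y,y']$. Let $\|p\|\le1$ and $\langle Qy-p,y'-y\rangle\ge0$. If $0<\gamma\le\frac14$ and $\|y'-y\|+1/a\le a\gamma^3$, then*
$$\langle Qy'-p,\,y'-y\rangle\ge-200\gamma\|y'-y\| .$$

*Proof.* Assume that $t=\|y'-y\|>0$. Put $v=(y'-y)/t$ and $\varphi(s)=\langle Q(y+sv),v\rangle$, so that $\varphi(0)\ge\langle p,v\rangle$. If $\varphi(t)\ge\langle p,v\rangle$, there is nothing to prove. Otherwise $\varphi(s_0)=\langle p,v\rangle\in[-1,1]$ for some $s_0\in[0,t)$. Apply Lemma 3.1 at $y+s_0v$ with length $t-s_0$. ∎

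### 3.2. One iteration

**Lemma 3.3.** *Consider an iteration in which (3.1) holds, with $u^+$ defined as in Step 3(c). For all $y\in C$,*

$$\|u^+-y\|^2\le(1-\tau)\|u-y\|^2-\tfrac14\|u-d\|^2+\tau\big(\|b-y\|^2-\|b-d\|^2\big)-2\chi\langle Qd,d-y\rangle. \tag{3.7}$$

*Moreover,*

$$\|u-d\|\le2\|u-u^+\|,\qquad\chi\|w\|\le\tfrac32\|u-d\|+\tau\|b-u\|. \tag{3.8}$$

*Under (C1), a cycle that ends by replacing $x$ with $x^+=(x+u^+)/2$ satisfies*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-r^2/4. \tag{3.9}$$

*Proof.* Since $C\subset T$, the inequality in (2.1) for $P_T$ gives
$$\|u^+-y\|^2\le\|z-y\|^2-\|z-d\|^2-\|u^+-d\|^2+2\langle z-d-\chi Qd,u^+-d\rangle-2\chi\langle Qd,d-y\rangle .$$
Since $u^+\in T$, the fourth term on the right is at most
$$2\chi\langle Qu-Qd,u^+-d\rangle\le\tfrac14\|u-d\|^2+\|u^+-d\|^2 .$$
The expression $\|z-y\|^2-\|z-d\|^2$ is affine in $z=(1-\tau)u+\tau b$. Together with $\tau\le\frac12$, this proves (3.7).

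Next, $d=P_T(z-\chi Qu)$. Hence $\|u^+-d\|\le\chi\|Qu-Qd\|\le\frac12\|u-d\|$, which gives the first inequality of (3.8). The second follows from the definition of $w$ and (3.1).

Finally, (3.7) with $y=x^*$ gives
$$\|u^+-x^*\|^2\le(1-\tau)\|u-x^*\|^2+\tau\|b-x^*\|^2 .$$
By induction, all the points $u,b,u^+$ of a run are at most as far from $x^*$ as $x$ is. The parallelogram law and $\|u^+-x\|\ge r$ now yield (3.9). ∎

In particular, all base points lie in $B(x^*,R)$.

### 3.3. One cycle

We say that a cycle *ends* if the algorithm stops or changes its base point.

**Lemma 3.4.** *Assume (C1), (C2) and (3.3). Consider a run with*
$$\tfrac1{16}<\chi\|Q'(x)\|\le\tfrac18$$
*whose first iteration passes the test (3.1). Then the cycle ends during this run.*

*Proof.* Suppose that it does not. Put $a=1/(32\chi)$. Then
$$2a<\|Q'(x)\|\le4a,\qquad 2\le a<R/2,\qquad r=8\chi_0^2a .$$
Thus $B(x,a/2)\subset\mathcal B$, and (3.3) gives $a\le\|Q'\|\le5a$ on this ball. In particular, $\chi Q$ is $\frac14$-Lipschitz there. Also $4r\le a/4$.

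*The run is completed.* All the points $u,b,z$ of the run lie in $B(x,r)$. By (3.8), the first projection $d^{(0)}$ satisfies $\|d^{(0)}-x\|<2r$. Every later projection satisfies
$$\|d-d^{(0)}\|\le\|z-x\|+\chi\|Qu-Qx\|\le\tfrac54r .$$
Hence all projections lie in $B(x,4r)$, all tests (3.1) are passed, and all stages are completed.

*Comparison points.* Let $K\subset C\cap B(x,4r)$ be the convex hull of the finitely many projections $d$ computed in the run. Let $u_i$ and $b_i$ be the values of $u$ and $b$ at the start of stage $i$. Define
$$G_iy=\chi Qy+\tau_i(y-b_i).$$
The update of $b$ gives

$$G_{i+1}y=G_iy+3\tau_i(y-u_{i+1}). \tag{3.10}$$

Choose $y_i\in K$ with $\langle G_iy_i,y-y_i\rangle\ge0$ for all $y\in K$. With $p_i=\tau_i(b_i-y_i)/\chi$, this reads

$$\langle Qy_i-p_i,y-y_i\rangle\ge0\qquad(y\in K). \tag{3.11}$$

Put $\rho_i=4r\,8^{-i}$ and $t_i=\rho_i/32$. The definitions of $r$, $\tau_0$ and $I$ give

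$$\tau_0\rho_0=2^{-9}\chi,\qquad \rho_I\le2^{-9}\chi,\qquad t_i>2^{-17}\chi\quad(i\le I). \tag{3.12}$$

*Approximate monotonicity at $y_i$.* We claim that, if $\|p_i\|\le1$, then

$$\chi\langle Qy-p_i,y-y_i\rangle\ge-\tfrac12\tau_i\max\{\|y-y_i\|,t_i\}^2\qquad(y\in K). \tag{3.13}$$

Let $t=\max\{\|y-y_i\|,t_i\}\le8r$, and put $\gamma=2^{-23}(t/r)^{1/3}\le\frac14$. By (3.12), $1/a=32\chi\le2^{22}t$. Therefore
$$\frac{t+1/a}{a}\le\frac{2^{23}t}{a}=2^{26}\chi_0^2\,\frac tr\le\gamma^3 .$$
Lemma 3.2 and (3.11) bound the left side of (3.13) from below by $-200\chi\gamma t$.

Since $t/r\ge8^{-i-1}$, we have $4^i(t/r)^{2/3}\ge\frac14$. Using $\tau_0=2^{-11}\chi/r$, we get
$$\frac{\tau_it}{2\chi}=2^{-12}\,4^i\,\frac tr\ge2^{-14}\Big(\frac tr\Big)^{1/3}\ge200\gamma .$$
This proves (3.13).

Now take $y=y_i$ in (3.7). We have
$$\tau_i\big(\|b_i-y_i\|^2-\|b_i-d\|^2\big)=2\chi\langle p_i,d-y_i\rangle-\tau_i\|d-y_i\|^2 .$$
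So, if $\|p_i\|\le1$, then (3.13) shows that every iteration of stage $i$ satisfies

$$\|u^+-y_i\|^2+\tfrac14\|u-d\|^2\le(1-\tau_i)\|u-y_i\|^2+\tau_it_i^2. \tag{3.14}$$

*Induction over the stages.* We show that, for $0\le i\le I$,

$$\|u_i-y_i\|\le\rho_i,\qquad\chi\|p_i\|\le(2-2^{-i})\tau_0\rho_0. \tag{3.15}$$

By (3.12), the second inequality implies $\|p_i\|\le2^{-8}$, so that (3.13) and (3.14) are available. For $i=0$, (3.15) holds because $u_0=b_0=x$ and $y_0\in B(x,4r)$.

Assume (3.15) for some $i<I$. Iterating (3.14) through stage $i$ gives
$$\|u_{i+1}-y_i\|^2\le\exp(-7)\rho_i^2+t_i^2\le2t_i^2 .$$
We next check that $t:=\|y_{i+1}-y_i\|\le2t_i$. If $t>t_i$, then (3.13) gives
$$\langle G_iy_{i+1},y_{i+1}-y_i\rangle=\chi\langle Qy_{i+1}-p_i,y_{i+1}-y_i\rangle+\tau_it^2\ge0 .$$
On the other hand, $\langle G_{i+1}y_{i+1},y_{i+1}-y_i\rangle\le0$ by the choice of $y_{i+1}$. From (3.10) we obtain
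$$\langle y_{i+1}-u_{i+1},y_{i+1}-y_i\rangle\le0,$$
and hence $t\le\|u_{i+1}-y_i\|\le2t_i$.

It follows that $\|u_{i+1}-y_{i+1}\|\le4t_i=\rho_{i+1}$. Furthermore,
$$\chi(p_{i+1}-p_i)=\tau_i(y_i-y_{i+1})+3\tau_i(u_{i+1}-y_{i+1}).$$
The norm of this vector is at most $14\tau_it_i\le2^{-i-1}\tau_0\rho_0$. This completes the induction.

*The last stage.* In the first iteration of stage $I$, (3.14) and (3.15) give $\|u_I-d\|\le3\rho_I$. By (3.8) and (3.12),
$$\chi\|w\|\le\tfrac92\rho_I+\tau_I\|u_I-y_I\|+\chi\|p_I\|\le5\rho_I+2^{-8}\chi<\chi .$$
So the algorithm stops in Step 3(b), a contradiction. ∎

The algorithm does not know $\|Q'(x)\|$. The next lemma shows that halving the step size makes up for this.

**Lemma 3.5.** *Assume (C1), (C2) and (3.3). Every cycle ends, and its last step size is at least $\min\{\chi_0,1/(16L)\}$.*

*Proof.* Every run is finite. Let $\chi$ be the first member of $\chi_0,\chi_0/2,\dots$ with $\chi\|Q'(x)\|\le\frac18$. Then $\chi\ge\min\{\chi_0,1/(16L)\}$. We may assume that the cycle reaches the run with this step size. Its first iteration has $u=b=z=x$.

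*Case 1: the first test is passed.* If $\chi<\chi_0$, then $\chi\|Q'(x)\|>\frac1{16}$ and Lemma 3.4 applies. If $\chi=\chi_0$, the cycle ends in the first iteration. Indeed, $\|u^+-x\|<r$ would imply, by (3.8),
$$\chi\|w\|<3r=\tfrac34\chi,$$
and the algorithm would have stopped.

*Case 2: the first test fails.* Then $\chi L>\frac12$. For otherwise $\|d-x^*\|\le(1+\chi L)R<2R$, and the Lipschitz bound on $\mathcal B$ would give (3.1).

Put $a=1/(32\chi)$. As before, $B(x,a/2)\subset\mathcal B$, and $\chi Q$ is $\frac14$-Lipschitz on this ball. The failure of the test therefore forces
$$\|x-d\|>a/2\ge8r .$$

The next run has step size $\chi/2>1/(4L)$ and radius $r'=2r$. By Lemma 2.1, its first projection $d'$ satisfies $\|x-d'\|>2r'$. If its first test is passed, (3.8) gives $\|u^+-x\|>r'$, and the cycle ends. If that test fails, the argument of Case 2 applies again with $\chi/2$. This can happen only finitely often, since a failure requires $\chi L>\frac12$. ∎

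### 3.4. The complexity bound

**Theorem 3.1.** *Assume (C1)–(C3), and let $\chi_0$ satisfy (3.2). Then Algorithm 3.1 returns a point $d\in C$ with $\operatorname{res}(d)\le\varepsilon$ after at most*
$$2^{21}\Big(\frac{R}{\varepsilon\chi_0}\Big)^2=O\Big(\frac{R^2}{\varrho^2}\Big)$$
*iterations. The implied constant is absolute.*

*Proof.* Use the normalization (3.3). A run with step size $\chi$ has at most
$$\sum_{i\ge0}\frac8{\tau_i}\le2^{13}\Big(\frac{\chi_0}{\chi}\Big)^2$$
iterations. Summing over the runs, a cycle whose last run has parameters $\chi$ and $r$ takes at most
$$2^{14}\Big(\frac{\chi_0}\chi\Big)^2=2^{18}\frac{r^2}{\chi_0^2}$$
iterations.

By (3.9), the final radii of the cycles that change the base point satisfy $\sum r^2\le4R^2$. Since $r\ge\chi_0/4$, there are finitely many such cycles. Together they take at most $2^{20}R^2/\chi_0^2$ iterations.

By Lemma 3.5, the remaining cycle ends with a stop. It takes at most
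$$2^{14}\max\{1,(16L\chi_0)^2\}\le2^{14}R^2$$
iterations. Adding the two bounds and undoing the normalization proves the theorem. ∎

The counting explains the acceleration. Where the derivative is small, a long step is safe. Where it is large, $Q$ is almost monotone on a proportionally large ball. In both cases the work of a cycle is at most a fixed multiple of the decrease in $\|x-x^*\|^2$.

**Corollary 3.1.** *Assume (C1) and (C2), and let $0<\varepsilon\le LR$.*

*(i) Suppose that $\|Q'(y)-Q'(z)\|\le M\|y-z\|^\nu$ on $\mathcal B$, where $0<\nu\le1$. Take*
$$\varrho=\min\big\{(\varepsilon/M)^{1/(1+\nu)},\,(\varepsilon R/L)^{1/2}\big\}$$
*and $\chi_0$ as in (3.2). Then the number of iterations is*
$$O\Big(\frac{LR}\varepsilon+R^2\Big(\frac M\varepsilon\Big)^{2/(1+\nu)}\Big).$$
*For $\nu=1$, it is $O\big((LR+MR^2)/\varepsilon\big)$.*

*(ii) If $Q'$ is only uniformly continuous on $\mathcal B$, a suitable choice of $\chi_0=\chi_0(\varepsilon)$ gives $o(\varepsilon^{-2})$ iterations as $\varepsilon\to0$.*

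*Proof.* For (i), Condition (C3) follows from
$$Mt^\nu\le M\varrho^\nu(1+t/\varrho)\le(\varepsilon/\varrho)(1+t/\varrho).$$

For (ii), fix $\eta>0$. Since $Q'$ is bounded and uniformly continuous, there is $M_\eta$ with $\|Q'(y)-Q'(z)\|\le\eta+M_\eta\|y-z\|$ on $\mathcal B$. For small $\varepsilon$, Condition (C3) then holds with $\varrho=\varepsilon/\eta$. The bound is $O(\eta^2R^2/\varepsilon^2)$, and $\eta$ is arbitrary. ∎

**Remark 3.1.** The constants $L,M,\nu,R$ enter the algorithm only through $\chi_0$, which is needed only up to a factor of two. If they are unknown, interleave copies of the algorithm with $\chi_0=2^j$, $j\in\mathbb Z$. Give copy $j$ a share of the iterations proportional to $1/(1+j^2)$. The stopping test certifies the output of any copy, so the bound grows only by a factor $O(1+j_*^2)$, where $2^{j_*}$ satisfies (3.2).

## 4. Lower bounds

In this section $C=\mathcal H$ is infinite-dimensional and $x_0=0$. A deterministic method may choose each query point, and its output, as any function of the earlier answers.

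Yoon and Ryu [7] proved that such a method needs $\Omega(LR/\varepsilon)$ evaluations to reach $\|Qx\|\le\varepsilon$ on some affine monotone $L$-Lipschitz operator with a zero in $B(0,R)$. These operators satisfy Corollary 3.1(i) with $M=0$. Hence, for $\nu=1$, the exponent of $\varepsilon$ in the corollary is optimal. When $MR=O(L)$, the whole bound is optimal up to an absolute constant.

We now show that the regularity of $Q'$ cannot simply be dropped. The proof uses the resisting oracle technique of Nemirovski and Yudin [21].

**Proposition 4.1.** *Let $k\ge1$ and $L,R>0$. For every deterministic method that makes at most $k-1$ evaluations, there is an $L$-Lipschitz pseudomonotone operator $Q$ on $\mathcal H$, with a zero in $B(0,R)$, such that the output $\hat x$ satisfies*
$$\|Q\hat x\|=\frac{LR}{3\sqrt k\,\log(3k)} .$$

*Proof.* Choose a $C^1$ function $\phi:\mathbb R\to[0,3)$ that vanishes on $(-\infty,-1]$, has positive derivative on $(-1,\infty)$, and satisfies $\phi(0)=1$ and $\phi(1)=\exp(1)$. For $x\in\mathbb R^k$ put
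$$h(s,x)=\sum_{i=1}^k\phi(s-i)\exp(-x_i),\qquad D=\{x:h(k+1,x)\le1\}.$$
The set $D$ is closed and convex. It contains the point with all coordinates equal to $\log(3k)$.

For $x\notin D$, let $s(x)\in(0,k+1)$ be the unique solution of $h(s,x)=1$. This is a $C^1$ function of $x$. Define
$$\pi_i(x)=\phi(s(x)-i)\exp(-x_i),\qquad F(x)=-\min\{1,\log h(k+1,x)\}\,\frac{\pi(x)}{\|\pi(x)\|}.$$
On $D$, put $F=0$ and $s=k+1$.

*$F$ is $3$-Lipschitz.* Off $D$, implicit differentiation gives
$$\pi'(x)=-\operatorname{diag}(\pi)+m\pi^{\mathsf T},$$
where $m$ is the probability vector proportional to $(\phi'(s(x)-i)\exp(-x_i))_i$. Thus $\|\pi'\|\le2\|\pi\|$, and the derivative of $\pi/\|\pi\|$ has norm at most $2$. The scalar factor is $1$-Lipschitz, takes values in $[0,1]$, and vanishes on the boundary of $D$. The claim follows.

*$F$ is pseudomonotone.* Suppose that $\langle Fx,y-x\rangle\ge0$. We may assume $y\notin D$.

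If $s(x)<s(y)$, then $x\notin D$, and the convexity of $h(s(x),\cdot)$ gives
$$1-\langle\pi(x),y-x\rangle\le h(s(x),y)<1 .$$
This contradicts the assumption. Hence $s(x)\ge s(y)$, and
$$1-\langle\pi(y),x-y\rangle\le h(s(y),x)\le1 .$$
This means that $\langle Fy,y-x\rangle\ge0$.

*Each query reveals one coordinate.* Suppose that $x_j=0$. Then $h(k+1,x)\ge\exp(1)$ and $h(j,x)\ge1$. Thus $\|Fx\|=1$ and $s(x)\le j$. It follows that $Fx$ is supported on the first $j$ coordinates and depends only on them.

Put $\lambda=R/(\sqrt k\log(3k))$ and
$$Qx=\frac{L\lambda}3\,U F(U^*x/\lambda),$$
where $U:\mathbb R^k\to\mathcal H$ has orthonormal columns $f_1,\dots,f_k$. This operator is pseudomonotone and $L$-Lipschitz, and it has a zero of norm $R$.

Add dummy queries if necessary, and regard the output as the $k$th query. After the $j$th query is made, choose $f_j$ orthogonal to that query, to all earlier queries, and to $f_1,\dots,f_{j-1}$. The $j$th answer then depends only on $f_1,\dots,f_j$, so the construction is consistent. At the output, $\|Q\hat x\|=L\lambda/3$. ∎

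Thus, for Lipschitz pseudomonotone operators, deterministic methods need order $(LR/\varepsilon)^2/\log^2(LR/\varepsilon)$ evaluations as $\varepsilon\to0$.

## 5. Conclusions

For operators that are only Lipschitz, pseudomonotone problems are essentially quadratically harder than monotone ones for deterministic methods. This gap in the order of $\varepsilon$ disappears once the derivative is bounded and Lipschitz on a suitable ball around a solution. An anchored projection method then reaches residual $\varepsilon$ in $O(1/\varepsilon)$ iterations, in any Hilbert space and without evaluating derivatives.

The result has several limits.

- Quasimonotonicity is required on a ball of $\mathcal H$, and not only on $C$.
- The guarantee concerns the residual, rather than the distance to the minimum-norm solution.
- The absolute constants are far too large to guide an implementation.
- We have not proved that the exponent $2/(1+\nu)$ is optimal for $0<\nu<1$, or that the term $MR^2/\varepsilon$ is necessary when $MR\gg L$.
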